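# A Short Stability Proof for Semi-Functional Partial Linear Quantile Regression with Censored Responses

Claude

*Autonomous unpublished manuscript*

**Abstract** Ling, Yang, Yu, Ding and Jia stated a central limit theorem and a uniform convergence rate for a three-step, censoring-weighted estimator in semi-functional partial linear quantile regression. We give a short, direct treatment that needs no Bahadur representation. Under their assumptions, read as in Sect. 3.1, and their bandwidth condition, we prove an asymptotically linear expansion of the estimated coefficients around a population target. Their normal limit then holds if and only if two explicit deterministic conditions are met. An example shows that it can fail, so the printed theorem needs this correction. We also prove their uniform rate, using their nonsingularity assumption and, for kernels with a jump, a bound on the probability of thin shells. Neither condition can be dropped.

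**Keywords** Functional data analysis · Quantile regression · Random censorship · Leave-one-out stability · Asymptotic normality

**Mathematics Subject Classification** 62G20 · 62G05

## 1 Introduction

Kernel methods are a standard tool for regression on a curve. The monograph [7] develops their theory, and [6] derives uniform rates from entropy conditions. Quantile regression, introduced in [11], has been combined with kernel smoothing in several partial linear models. For example, [10] analysed a three-stage procedure with scalar covariates, and [5] treated a functional covariate. For censored responses, [2] used inverse-probability weights in median regression, and [3] studied semiparametric quantile models.

Ling et al. [12] joined these lines of work in the model

$$\widetilde Y=Z^\top\beta+m(\chi)+\varepsilon,\qquad P(\varepsilon\le 0\mid Z,\chi)=\tau, \tag{1.1}$$

where $Z\in\mathbb R^p$, $\chi$ lies in a semi-metric space $(\mathcal F,d)$, and $\widetilde Y$ is censored on the right. Their proof is the only one we know for this setting. It passes through a uniform law of large numbers, a Bahadur representation of the first step, and quadratic expansions of three objective functions, each with a Kaplan–Meier correction.

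Our argument rests on one fact: replacing a single observation moves the first-step estimator by $o(n^{-1/2})$. The reason is that its objective function has many kinks in every direction. Given this fact, the first-step estimating equations can be subtracted from the second-step equation, and a variance calculation completes the expansion. The central limit theorem needs no bound that is uniform over the functional space, and the Kaplan–Meier estimator is linearized once.

Several ideas are borrowed. The variance calculation is the double centering of Chen, Syrgkanis and Austern [4], adapted to discontinuous scores. The correction of the score follows [15], the use of convexity follows [9], and centering at a population minimizer follows [8]. A related way of improving on the Bahadur remainder, through moments of kernel quantile estimators, appears in [13]. We have not seen the stability bound, Lemma 6.3, elsewhere.

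**The two theorems of [12] are false as printed.** For the central limit theorem we keep the hypotheses and determine exactly when the conclusion holds. For the uniform rate we add two conditions and show that neither can be omitted.

Section 2 recalls the estimator and Sect. 3 states the results. Section 4 gives counterexamples, Sect. 5 concludes, and Sect. 6 contains the proofs.

## 2 Methodology

Let $O_i=(\widetilde Y_i,C_i,Z_i,\chi_i)$, $i\le n$, be independent copies of $O=(\widetilde Y,C,Z,\chi)$. The censoring time $C\ge0$ is independent of $(\widetilde Y,Z,\chi)$ and has survival function $G$. One observes $Z_i$, $\chi_i$, $Y_i=\min(\widetilde Y_i,C_i)$ and $\Delta_i=I(\widetilde Y_i\le C_i)$. With $R_i=\#\{j:Y_j\ge Y_i\}$, put

$$\widehat G(t)=\prod_{i:\,Y_i<t,\ \Delta_i=0}\Big(1-\frac1{R_i}\Big),\qquad \widehat w=\frac{\Delta}{\widehat G(Y)},\qquad w=\frac{\Delta}{G(Y)}. \tag{2.1}$$

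Write $W=(1,Z^\top)^\top$, $\rho_\tau(y)=y(\tau-I(y<0))$ and $K_x(\chi)=K(d(\chi,x)/h)$, where $h=h_n\to0$. The three steps are

$$\widetilde\theta(x)\in\arg\min_\theta\sum_i\widehat w_iK_x(\chi_i)\rho_\tau(Y_i-W_i^\top\theta), \tag{2.2}$$

$$\widehat\beta\in\arg\min_b\sum_i\widehat w_i\rho_\tau(Y_i-Z_i^\top b-\widetilde a(\chi_i)), \tag{2.3}$$

$$\widehat m(x)\in\arg\min_a\sum_i\widehat w_iK_x(\chi_i)\rho_\tau(Y_i-Z_i^\top\widehat\beta-a), \tag{2.4}$$

where $\widetilde a(x)$ is the first coordinate of $\widetilde\theta(x)$. Any measurable choice of minimizers is allowed. We use the left-continuous Kaplan–Meier estimator so that all weights are finite. In (2.3) we evaluate $\widetilde a$ at $\chi_i$, as the proof in [12] does.

## 3 Theoretical Results

### 3.1 Notations and Assumptions

The semi-metric $d$ is symmetric and satisfies the triangle inequality. The law $\mu$ of $\chi$ is carried by a compact set $S_{\mathcal F}$. Let $\psi_n$ be the logarithm of the least number of balls of radius $(\log n)/n$ that cover $S_{\mathcal F}$. Let $f(\cdot\mid Z,\chi)$ be the conditional density of $\varepsilon$, and set

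$$H(x)=\mathbb E[f(0\mid Z,\chi)WW^\top\mid\chi=x].$$

The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$ and $x$, and $c,c'$ denote such positive constants.

- **(A1)** $|m(x)-m(y)|\lesssim d(x,y)^\alpha$ on $S_{\mathcal F}$, for some $\alpha>0$.
- **(A2)** $P(d(\chi,x)<t)\asymp\phi(t)>0$ for $x\in S_{\mathcal F}$ and small $t$.
- **(A3)** $K$ is bounded, nonnegative, supported on $[0,1]$ and Lipschitz on $[0,1)$. Either $K$ is bounded away from zero on $[0,1]$, or $K(1)=0$ and $K'$ lies between two negative constants on $[0,1]$.
- **(A4)** $\phi'$ exists and is bounded above near $0$. If $K(1)=0$, then $\int_0^t\phi\gtrsim t\phi(t)$ for small $t$.
- **(A5)** $\log^2n/(n\phi(h))<\psi_n<n\phi(h)/\log n$, and $\sum_ne^{(1-v)\psi_n}<\infty$ for some $v>1$.
- **(A6)** $Z$ is bounded, and $\mathbb E[f(0\mid Z,\chi)ZZ^\top\mid\chi=x]$ is nonsingular.
- **(A7)** On some interval $[-\varepsilon_0,\varepsilon_0]$, the density $f$ is bounded away from zero and has a bounded continuous derivative, uniformly in $(Z,\chi)$.
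- **(A8)** $0\le\widetilde Y\le L$ and $P(L\le\widetilde Y\le C)\ge\nu>0$. The variable $C$ has a hazard rate $\lambda$ on $[0,L]$.
- **(A9)** $H$ is continuous and nonsingular on $S_{\mathcal F}$.

*Comments on the assumptions.* These are (A1)–(A9) of [12], with four conventions that its proofs use:

1. The covariate $\chi$ lies in $S_{\mathcal F}$.
2. A kernel with $K(1)>0$ is bounded below on $[0,1]$.
3. The bounds in (A7) are local, since no density is bounded away from zero on the whole line.
4. The maximum follow-up $L$ bounds the response, as for a lifetime truncated at $L$, and the hazard rate exists.

Let $\theta_h(x)$, with first coordinate $a_h(x)$, and $\beta_h$ be the population versions of (2.2) and (2.3):

$$\theta_h(x)=\arg\min_\theta\mathbb E[K_x(\chi)\rho_\tau(\widetilde Y-W^\top\theta)],\qquad \beta_h=\arg\min_b\mathbb E\rho_\tau(\widetilde Y-Z^\top b-a_h(\chi)).$$

Put $r(y)=I(y\le0)-\tau$, and let $e_1,e_2,\dots$ be the coordinate vectors. Define

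$$k_x=\frac{K_x}{\mathbb EK_x(\chi)},\qquad \omega_h(\chi)=\int k_x(\chi)\,d\mu(x),\qquad \Gamma(x)=\mathbb E[f(0\mid Z,\chi)Z\mid\chi=x]\,e_1^\top H(x)^{-1},$$

$$A=\Gamma(\chi)W,\qquad g_0=(Z-A)\,r(\varepsilon),\qquad g_h=(Z-\omega_h(\chi)A)\,r(\varepsilon).$$

The process $M(u)=(1-\Delta)I(Y\le u)-\int_0^uI(Y\ge s)\lambda(s)\,ds$ is a martingale when $(\widetilde Y,Z,\chi)$ is revealed at time zero. For a centered function $g$ of $(\widetilde Y,Z,\chi)$, set

$$\bar g(u)=\mathbb E[g\mid\widetilde Y\ge u],\qquad \mathcal Ig=g-\int_0^L\frac{g-\bar g(u)}{G(u)}\,dM(u).$$

The martingale isometry gives

$$\operatorname{Cov}(\mathcal Ig)=\mathbb Eg^{\otimes2}+\mathbb E\int_0^L(g-\bar g(u))^{\otimes2}I(Y\ge u)\frac{\lambda(u)}{G^2(u)}\,du. \tag{3.1}$$

Finally, let $\Sigma_1=\mathbb E[f(0\mid Z,\chi)ZZ^\top]$ and $\Sigma_2=\operatorname{Cov}(\mathcal Ig_0)$. These are the matrices of [12], with the sample average printed inside $\Sigma_2$ replaced by its limit.

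### 3.2 Main Results

**Theorem 3.1** *Assume (A1)–(A9) and $\psi_n/(n\phi^2(h))\to0$. Then $\beta_h-\beta=O(h^\alpha)$ and*

$$\sqrt n(\widehat\beta-\beta_h)=-\Sigma_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\mathcal Ig_h(O_i)+o_p(1). \tag{3.2}$$

*Moreover,*

$$\sqrt n(\widehat\beta-\beta)\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}) \tag{3.3}$$

*holds if and only if*

$$\sqrt n(\beta_h-\beta)\to0\quad\text{and}\quad\mathbb E\big[(\omega_h(\chi)-1)^2|A|^2\big]\to0. \tag{3.4}$$

**Theorem 3.2** *Assume (A1)–(A9). If $K(1)>0$, assume also that*

$$\sup_{x\in S_{\mathcal F}}P\big(|d(\chi,x)-h|\le 2(\log n)/n\big)\lesssim(\log n)/n. \tag{3.5}$$

*Then*

$$\sup_{x\in S_{\mathcal F}}|\widehat m(x)-m(x)|=O_p\Big(h^\alpha+\sqrt{\psi_n/(n\phi(h))}\Big).$$

*Comments on the main results.* Theorem 3.1 of [12] asserts (3.3) without (3.4). Our theorem proves that assertion in every case where it is true. The two effects measured by (3.4), smoothing bias and uneven kernel mass, are discarded in display (7.28) of [12].

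The first condition in (3.4) follows from $nh^{2\alpha}\to0$. Together with the other hypotheses, however, this would force $\alpha>1$, so we keep the exact condition. The second holds if $\mathbb EK_x(\chi)/\mathbb EK_y(\chi)\to1$ uniformly over $d(x,y)\le h$.

Theorem 3.2 does not need the condition $nh^{2\alpha}\to\infty$ of [12]. It does use (A9), which [12] omits from that statement. Without (A9) one could take $Z\equiv1$, and $m$ would not be identified. Condition (3.5) is not required when $K(1)=0$, as for the kernel used in the numerical work of [12].

## 4 Counterexamples

In both examples, $Z$ is Bernoulli$(1/2)$, $e$ is uniform on $[-1,1]$, $C$ is standard exponential, and $Z,e,C,\chi$ are independent. Take $\tau=1/2$, $\beta=0$, $K=I_{[0,1]}$ and $L=3$. Let $\widetilde Y=m(\chi)+e$ if $e\le1/2$, and $\widetilde Y=3$ otherwise. Then $f=1/2$ near zero. In both cases $\phi(t)=t$ and $\psi_n\asymp\log n$. Assumptions (A1)–(A9) hold with $\alpha=1$, and $\psi_n/(nh^2)\to0$.

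**Example 4.1 (the limit (3.3) can fail).** Let $\chi$ be uniform on $[0,1]$, viewed as a constant curve, and let $m(x)=1+x^2$. The population score equations are linear near their solutions. Hence $a_h(x)$ is the average of $m$ over $[x-h,x+h]\cap[0,1]$, and $\beta_h=-\int_0^1(a_h-m)$.

The difference $a_h-m$ equals $h^2/3$ on $[h,1-h]$. It is $O(h^2)$ on $[0,h]$, and it is $1-x-h+O(h^2)$ on $[1-h,1]$. Thus $\beta_h=h^2/6+O(h^3)$.

For $h=n^{-1/5}$, expansion (3.2) gives $\sqrt n(\widehat\beta-\beta)\to\infty$ in probability. For $h=n^{-1/3}$, both conditions in (3.4) hold, because $\omega_h$ is bounded and equals $1$ on $[2h,1-2h]$.

**Example 4.2 (condition (3.5) cannot be omitted).** Let $m\equiv1$, and let $\chi$ be a sequence of fair bits. Put $l_k=k+9^k$. If $x$ and $y$ first differ at digit $k$, set

$$d(x,y)=2^{-k}+2^{-l_k}s_k(x,y),\qquad s_k(x,y)=\sum_{k<j\le l_k}x_jy_j\bmod 2.$$

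The triangle inequality holds because changing $s_k$ requires moving a point by at least $2^{-l_k}$. Take $h=2^{-k}$ for $8^{k-1}<n\le8^k$.

With probability tending to one, the blocks of digits $k+1,\dots,l_k$ of the $n$ observations are linearly independent modulo 2. So there is an $x$, beginning with $k$ zeros, such that $s_k(x,\chi_i)=0$ exactly when $\varepsilon_i>0$.

The window at $x$ contains all observations beginning with $k$ zeros. Among those that first differ from $x$ at digit $k$, it contains only the ones with positive errors. The two groups are equally likely, so the weighted proportion of errors below $t\in(0,1/2)$ tends to $(1+2t)/3$. Since $\widehat\beta\to0$ by Theorem 3.1, we get $\widehat m(x)-m(x)\to1/4$ in probability.

## 5 Conclusion

Stability of the first step gives expansion (3.2) over the whole bandwidth range of [12]. The expansion identifies (3.4) as the exact requirement for the stated normal limit. The argument uses independent observations and censoring independent of the covariates; it does not address dependent curves or covariate-dependent censoring.

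## 6 Proofs

Throughout, $n$ is large and bounds are uniform in $x\in S_{\mathcal F}$. Write $\phi=\phi(h)$, $N=n\phi$ and $q=p+1$. Let $\mathbb P_n$ denote the sample average, and let $\mathbb P$ denote expectation over a fresh observation with the sample held fixed. Two samples are *neighbours* if they differ in one observation. In weighted sums we may replace $Y$ by $\widetilde Y$.

**Kernel.** Assumptions (A2)–(A4) give $\mathbb EK_x(\chi)\asymp\phi$. When $K(1)=0$, the lower bound follows from $K(u)\gtrsim1-u$. Hence

$$k_x\lesssim1/\phi,\qquad \mathbb Ek_x=1,\qquad P(k_x>0)\lesssim\phi,\qquad\omega_h\lesssim1.$$

If $\phi(t)$ stayed away from zero as $t\to0$, then (A2) would bound the covering numbers, contrary to (A5). So (A4) gives $\phi(t)\lesssim t$, and (A2) then gives $\psi_n\gtrsim\log n$.

**Population targets.** Let $B_x$ be the ball with centre $(m(x),\beta^\top)^\top$ and a small fixed radius $\delta_0\le1/2$, where $4\delta_0\sup|W|\le\varepsilon_0$. Consider the population score

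$$\Psi_x(\theta)=\mathbb E[k_xWr(\widetilde Y-W^\top\theta)].$$

It is $O(h^\alpha)$ at the centre of $B_x$. By (A7) and (A9), its derivative on $B_x$ is Lipschitz and equals $H(x)+O(\delta_0)+o(1)$, so it is uniformly positive definite.

Therefore $\theta_h(x)$ is unique, lies within $O(h^\alpha)$ of the centre, and satisfies $\Psi_x(\theta_h(x))=0$. Also $H_h(x):=\nabla\Psi_x(\theta_h(x))=H(x)+o(1)$. The same reasoning, with $\Sigma_1$ in place of $H(x)$, gives $\beta_h=\beta+O(h^\alpha)$ and

$$\mathbb E[Zr(\widetilde Y-Z^\top\beta_h-a_h(\chi))]=0.$$

**Censoring weights.** Replace $R_i$ in (2.1) by $\max(R_i,\nu n/2)$. By (A8), this changes nothing with probability tending to one.

Now $-\log\widehat G(t)$ is a sum of at most $n$ terms of size $O(1/n)$. Passing to a neighbour adds or removes at most two terms and changes each of the others by $O(n^{-2})$. Thus, for every sample,

$$\Delta\le\widehat w\lesssim1,\quad\text{and $\widehat G$ and $\widehat w$ change by $O(1/n)$ uniformly between neighbours.} \tag{6.1}$$

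We use the classical Kaplan–Meier expansion [1, Sect. IV.3]. If $G$ is continuous on $[0,L]$ and $P(Y\ge L)>0$, then, uniformly in $t\in[0,L]$,

$$\frac{G(t)}{\widehat G(t)}-1=\frac1n\sum_i\int_0^t\frac{dM_i(u)}{P(\widetilde Y\ge u)G(u)}+o_p(n^{-1/2})=O_p(n^{-1/2}). \tag{6.2}$$

By (6.1), (6.2) and the bounded differences inequality [14], $P(\|\widehat G-G\|_\infty>t)\lesssim e^{-cnt^2}$, with the norm taken on $[0,L]$. We also have $\mathbb E[w\mid\widetilde Y,Z,\chi]=1$. Apply Bernstein's inequality to $\mathbb P_nwk_x\zeta$ and $\mathbb P_nk_x$. For uniformly bounded functions $\zeta(\widetilde Y,Z,\chi)$ and $0<t\le1$, this yields

$$P\big(|\mathbb P_n\widehat wk_x\zeta-\mathbb Ek_x\zeta|>t\big)\lesssim e^{-cNt^2}. \tag{6.3}$$

**Approximate minimizers.** The convex function $\Lambda_x(\theta)=\mathbb P_n\widehat wk_x\rho_\tau(\widetilde Y-W^\top\theta)$ has the subgradient

$$\widehat\Psi_x(\theta)=\mathbb P_n\widehat wk_xWr(\widetilde Y-W^\top\theta).$$

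Its other subgradients arise by replacing $r(0)$, at each zero residual, by a number in $[-\tau,1-\tau]$. Let $T_x(\theta)$ be the least norm of a subgradient at $\theta$, and put $Q_x(R)=\{\theta:T_x(\theta)\le R\}$. By (6.1), there is a constant $c_1$ such that

$$T_x(\theta)\text{ changes by at most }c_1/N\text{ between neighbours.} \tag{6.4}$$

In particular, $Q_x:=Q_x(c_1/N)$ contains $\widetilde\theta(x)$ for the sample and for all its neighbours.

Fix $\eta=1/(4\sqrt q)$. The first lemma locates a minimizer from finitely many values of the score.

**Lemma 6.1** *Let $\Lambda$ be convex on $\mathbb R^j$ with $j\le q$, let $H$ be invertible, and let $t>0$. Suppose that at each point $\theta^*\pm tH^{-1}e_k$, $k\le j$, some subgradient of $\Lambda$ is within $\eta t$ of $\pm te_k$. If $\Lambda$ has a subgradient of norm at most $\eta t$ at $\theta$, then $|\theta-\theta^*|\le3\sqrt q\,\|H^{-1}\|\,t$.*

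*Proof* Put $\delta=\theta-\theta^*$. Choose $e=\pm e_k$ with $e^\top\delta\ge|\delta|/\sqrt q$, and let $z=tH^{-1}e$. The given subgradients at $\theta^*+z$ and $\theta$ differ by $t(e+v)$, where $|v|\le2\eta$. Monotonicity of subgradients gives

$$\frac{|\delta|}{2\sqrt q}\le(e+v)^\top\delta\le(e+v)^\top z\le\tfrac32|z|.\qquad\square$$

**Lemma 6.2** *Under (A1)–(A9), for all $t$ below a fixed positive constant,*

$$P\Big(\sup_{\theta\in Q_x(\eta t)}|\theta-\theta_h(x)|>c't\Big)\lesssim e^{-cNt^2}.$$

*Consequently, $\mathbb E\min(1,|\widetilde\theta(x)-\theta_h(x)|^2)\lesssim1/N$ and $P(Q_x\not\subset B_x)\lesssim e^{-cN}$.*

*Proof* At the points $\theta_h(x)\pm tH_h(x)^{-1}e_k$, the function $\Psi_x$ equals $\pm te_k+O(t^2)$. Apply (6.3) at these $2q$ points, and then Lemma 6.1. The two consequences follow by integrating the tail bound and by taking $t$ to be a small constant. $\square$

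Define $\sigma(x)=\operatorname{diam}Q_x$ if $Q_x\subset B_x$, and $\sigma(x)=\infty$ otherwise. Put $\sigma_1=\min(1,\sigma)$.

**Lemma 6.3** *Under (A1)–(A9), if $n\phi^2\ge\log n$, then $\sup_x\mathbb E\sigma_1(x)^2=o(1/n)$.*

*Proof* Let $\ell(R)=\operatorname{diam}(Q_x(R)\cap B_x)\le1$. We first show that there are constants $c_2,c_3>0$ such that, for $0<s\le\delta_0$,

$$P(\ell(c_2s)>s)\lesssim e^{-cNs}\,\mathbb E\big(1+\ell(c_3s)/s\big)^q. \tag{6.5}$$

*A long segment must have few kinks.* By (A7) and (A9), $\mathbb Ek_x(W^\top v)^2\gtrsim1$ for unit vectors $v$. The part of this expectation where $k_x<c_0/\phi$ or $|W^\top v|<c_0$ is $O(c_0)$. So, for a small constant $c_0$, the event

$$\mathcal E_v=\{k_x\ge c_0/\phi,\ |W^\top v|\ge c_0\}$$

has probability $\asymp\phi$.

Cut $B_x$ into cells by a cubic grid of diameter $\gamma s$, and fix a $\gamma$-net of the unit sphere. Here $\gamma$ is a small constant. For a cell $\mathcal C$, a fixed point $z\in\mathcal C$ and a net vector $v$, let $J$ count the observations in

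$$\mathcal A=\mathcal E_v\cap\{\Delta=1,\ \widetilde Y=W^\top(z+tv)\text{ for some }t\in[s/3,2s/3]\}.$$

By (A7) and (A8), $J$ is binomial with $\mathbb EJ\asymp Ns$. Put $T=\inf_{\mathcal C}T_x$.

Suppose that $\theta,\theta'\in Q_x(c_2s)\cap B_x$ are more than $s$ apart. Take the cell containing $\theta$ and the net vector nearest to the direction of $\theta'-\theta$. For small $\gamma$, every observation in $\mathcal A$ gives $\Lambda_x$ a kink strictly between $\theta$ and $\theta'$. At that kink it raises the slope by at least $c_0^2/(2N)$.

The total rise in slope along the segment is at most $2c_2s$. Hence, if $c_2$ is small enough, this cell and direction satisfy

$$J\le\mathbb EJ/2\quad\text{and}\quad T\le c_2s. \tag{6.6}$$

*Decoupling the two events.* Generate the sample as follows. Draw $n$ observations conditioned to lie outside $\mathcal A$, and let $T^\circ$ be the resulting value of $T$. Then, independently with probability $P(\mathcal A)$, replace each one by a draw conditioned to lie in $\mathcal A$.

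The count $J$ is independent of $T^\circ$, and $|T-T^\circ|\le c_1J/N$ by (6.4). Also $P(J\le2\mathbb EJ)\ge1/2$. With Chernoff's bound, the probability of (6.6) is therefore at most

$$P(J\le\mathbb EJ/2)\,P(T^\circ\le c's)\le2e^{-cNs}P(T<c_3s).$$

The number of cells with $T<c_3s$ is $\lesssim(1+\ell(c_3s)/s)^q$. Summing over cells and net vectors proves (6.5).

*Two applications.* Recall that $N\ge\sqrt{n\log n}$. For $s_1=n^{-1/2}\log n$, inequality (6.5) and the bound $\ell\le1$ give

$$P(\ell(c_2s_1)>s_1)\lesssim n^{q/2}e^{-c(\log n)^{3/2}},$$

which decays faster than any power of $n$. Next take $s_2=n^{-1/2}(\log n)^{-1/4}$. Since $c_1/N\le c_2s_2$ and $c_3s_2\le c_2s_1$, inequality (6.5) now gives

$$P(\ell(c_1/N)>s_2)\lesssim(\log n)^{5q/4}e^{-c(\log n)^{1/4}}=o((\log n)^{-2}).$$

Therefore

$$\mathbb E\ell(c_1/N)^2\le s_2^2+s_1^2\,o((\log n)^{-2})+o(1/n)=o(1/n).$$

Finally, $P(Q_x\not\subset B_x)=o(1/n)$ by Lemma 6.2. $\square$

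Let $\mathcal D$ be the sample. Let $\mathcal D^i$ be the sample with $O_i$ replaced by an independent copy, and let $\mathcal D^{ij}$ have both $O_i$ and $O_j$ replaced. The next lemma adapts [4, Lemma 2]. We bound the cross terms by conditional independence instead of the Cauchy–Schwarz inequality, which is what allows indicator functions.

**Lemma 6.4** *Let $\xi(o;\mathcal D)$ and $F(o;\mathcal D)$ be bounded functions such that $|\xi(o;\mathcal D)-\xi(o;\mathcal D')|\le F(o;\mathcal D)$ for all neighbours $\mathcal D'$ of $\mathcal D$. If $\mathbb E\,\mathbb P|\xi|^2\to0$ and $\mathbb E(\mathbb PF)^2=o(1/n)$, then $(\mathbb P_n-\mathbb P)\xi=o_p(n^{-1/2})$.*

*Proof* We may take $\xi$ scalar. Replacing $\xi$ by $\xi-\mathbb P\xi$ and $F$ by $F+\mathbb PF$, we may also assume $\mathbb P\xi=0$. Put $u_i=\xi(O_i;\mathcal D^i)$ and $u_{ij}=\xi(O_i;\mathcal D^{ij})$. Then

$$\mathbb E\Big|\mathbb P_n\xi-\frac1n\sum_iu_i\Big|\le\mathbb E\,\mathbb PF=o(n^{-1/2}),\qquad \mathbb Eu_i^2\to0.$$

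Let $i\ne j$. Integrating over $O_i$ or $O_j$ shows that $u_{ij}u_j$, $u_iu_{ji}$ and $u_{ij}u_{ji}$ have mean zero. Since $O_i$, $O_j$ and $\mathcal D^{ij}$ are independent,

$$|\mathbb Eu_iu_j|=|\mathbb E(u_i-u_{ij})(u_j-u_{ji})|\le\mathbb E\big[F(O_i;\mathcal D^{ij})F(O_j;\mathcal D^{ij})\big]=\mathbb E(\mathbb PF)^2.$$

Thus $\mathbb E(\sum_iu_i)^2=o(n)$. $\square$

**Proof of Theorem 3.1** Since $\psi_n\gtrsim\log n$, we have $n\phi^2\ge\log n$. So Lemma 6.3 applies, and $1/N=o(n^{-1/2})$.

Fix $u\in\mathbb R^p$ and put $b=\beta_h+u/\sqrt n$. We expand the second-step score

$$\widehat U(b)=\mathbb P_n\widehat wZr(\widetilde Y-Z^\top b-\widetilde a(\chi)).$$

Define

$$\Gamma_h(x)=\mathbb E\big[Zf\big(Z^\top(\beta_h-\beta)+a_h(x)-m(x)\mid Z,\chi\big)\,\big|\,\chi=x\big]e_1^\top H_h(x)^{-1},$$

$$\widehat g=Zr(\widetilde Y-Z^\top b-\widetilde a(\chi))-\int\Gamma_h(x)k_x(\chi)Wr(\widetilde Y-W^\top\widetilde\theta(x))\,d\mu(x).$$

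The function $\widehat g$ is bounded. Moreover $\Gamma_h\to\Gamma$ uniformly, and $\Gamma$ is uniformly continuous by (A9).

By Lemma 6.2 and (A7), replacing each residual in $\widehat g$ by $\varepsilon$ costs $o(1)$ in mean. So does replacing $\Gamma_h(x)$ by $\Gamma(\chi)$. Hence

$$\mathbb E\,\mathbb P|\widehat g-g_h|\to0. \tag{6.7}$$

When the sample is replaced by a neighbour, an indicator in $\widehat g$ can change only where the corresponding function below equals one:

$$I_x=I\{|\widetilde Y-W^\top\widetilde\theta(x)|\le|W|\sigma(x)\},\qquad I_*=I\{|\widetilde Y-Z^\top b-\widetilde a(\chi)|\le\sigma(\chi)\}.$$

Because $f$ is bounded on $[-\varepsilon_0,\varepsilon_0]$,

$$\mathbb Pk_xI_x\lesssim\sigma_1(x),\qquad\mathbb PI_*\lesssim\int\sigma_1\,d\mu. \tag{6.8}$$

*Step 1: the subtracted term is negligible.* Zero is a subgradient at $\widetilde\theta(x)$, so

$$|\widehat\Psi_x(\widetilde\theta(x))|\lesssim\mathbb P_nk_xI\{\widetilde Y=W^\top\widetilde\theta(x)\}.$$

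If observation $i$ has zero residual, then $I_x(O_i;\mathcal D^i)=1$. By (6.8) and Lemma 6.3, $\mathbb E|\widehat\Psi_x(\widetilde\theta(x))|=o(n^{-1/2})$. Integrating over $x$ gives

$$\widehat U(b)=\mathbb P_n\widehat w\widehat g+o_p(n^{-1/2}).$$

*Step 2: stability.* Apply Lemma 6.4 with $\xi=\widehat w\widehat g-wg_h$ and with $F$ a constant multiple of

$$1/n+I_*+\int k_xI_x\,d\mu(x).$$

Its hypotheses follow from (6.1), (6.2), (6.7), (6.8) and Lemma 6.3. Since $\mathbb Pwg_h=0$,

$$\mathbb P_n\widehat w\widehat g=\mathbb P_nwg_h+\mathbb P\widehat w\widehat g+o_p(n^{-1/2}).$$

*Step 3: the mean.* We have

$$\mathbb P\widehat g=\int\Big\{\mathbb P[Zr(\widetilde Y-Z^\top b-\widetilde a(x))\mid\chi=x]-\Gamma_h(x)\Psi_x(\widetilde\theta(x))\Big\}d\mu(x).$$

Expand the integrand about $(\beta_h,\theta_h(x))$. The constant term integrates to zero by the definition of $\beta_h$. The terms linear in $\widetilde\theta(x)-\theta_h(x)$ cancel by the choice of $\Gamma_h$. The integrand is bounded, so by (A7) the remainder is

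$$\lesssim1/n+\min(1,|\widetilde\theta(x)-\theta_h(x)|^2).$$

Lemma 6.2 then gives $\mathbb P\widehat g=\Sigma_1u/\sqrt n+o_p(n^{-1/2})$. Next, by (6.2), (6.7) and Fubini's theorem,

$$\mathbb P\widehat w\widehat g-\mathbb P\widehat g=\mathbb P\Big[\Big(\frac{G(\widetilde Y)}{\widehat G(\widetilde Y)}-1\Big)\widehat g\Big]=\frac1n\sum_i\int_0^L\frac{\bar g_h}{G}\,dM_i+o_p(n^{-1/2}).$$

*Step 4: solving the equation.* Direct integration gives $w=1-\int_0^LdM/G$, an identity standard in this setting (see [2]). Let $V_n$ be the leading term on the right of (3.2), so that $V_n=O_p(1)$. Steps 1–3 combine to give, for each fixed $u$,

$$\sqrt n\,\widehat U(\beta_h+u/\sqrt n)=\Sigma_1(u-V_n)+o_p(1). \tag{6.9}$$

The left side is a subgradient of a convex function of $u$ that is minimized at $\sqrt n(\widehat\beta-\beta_h)$.

Given $t>0$, choose a finite set that, with probability at least $1-t$, contains a point $u^*$ with $|\Sigma_1(u^*-V_n)|\le\eta t/2$. Expansion (6.9) holds simultaneously at the finitely many possible points $u^*\pm t\Sigma_1^{-1}e_k$. By Lemma 6.1,

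$$|\sqrt n(\widehat\beta-\beta_h)-V_n|\lesssim t$$

with probability at least $1-t-o(1)$. This proves (3.2).

*The equivalence.* By (3.1) and (A8), $\|g\|_2\le\|\mathcal Ig\|_2\lesssim\|g\|_2$. Also

$$\|g_h-g_0\|_2^2=\tau(1-\tau)\,\mathbb E[(\omega_h-1)^2|A|^2].$$

So (3.4) implies (3.3), by (3.2) and the central limit theorem.

Conversely, assume (3.3). The variables $\mathcal Ig_h$ are uniformly bounded. Along any subsequence on which their covariances converge, $V_n$ therefore has a centered normal limit. Comparing with (3.3) forces $\sqrt n(\beta_h-\beta)\to0$ and $\|\mathcal Ig_h\|_2\to\|\mathcal Ig_0\|_2$.

For continuous $\zeta$,

$$\int\omega_h\zeta\,d\mu=\int\mathbb E[k_x(\chi)\zeta(\chi)]\,d\mu(x)\to\int\zeta\,d\mu.$$

Since $\omega_h$ is bounded, it tends weakly to $1$ in $L^2$. Hence $\mathcal Ig_h\to\mathcal Ig_0$ weakly. Weak convergence and convergence of norms imply strong convergence. Thus $\|g_h-g_0\|_2\to0$, which completes (3.4). $\square$

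**Proof of Theorem 3.2** Put $\delta_n=h^\alpha+\sqrt{\psi_n/N}$. Then $\delta_n\to0$ and $\delta_n\gtrsim\sqrt{(\log n)/N}$. The random bounds below hold with probability tending to one.

*The first step.* The point $\widetilde\theta(\chi_i)$ belongs to the set $Q_{\chi_i}$ computed from $\mathcal D^i$, and $\mathcal D^i$ is independent of $\chi_i$. Lemma 6.2 and a union bound give $\max_i|\widetilde a(\chi_i)-m(\chi_i)|\le c'\delta_n$.

*The second step.* Let $t=\vartheta\delta_n$ with $\vartheta$ constant, and let $b=\beta\pm t\Sigma_1^{-1}e_k$. Write $\varepsilon^b=\varepsilon-Z^\top(b-\beta)$. Then

$$|\widehat U(b)-\mathbb P_nwZr(\varepsilon^b)|\lesssim\mathbb P_nI\{|\varepsilon^b|\le c'\delta_n\}+\|\widehat G-G\|_\infty.$$

Both averages are within $O_p(n^{-1/2})=o_p(\delta_n)$ of their means. By (A7), $|\widehat U(b)\mp te_k|\lesssim\delta_n$, with a constant independent of $\vartheta$. For large $\vartheta$, Lemma 6.1 gives $|\widehat\beta-\beta|\lesssim\delta_n$.

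*The third step.* The value $\widehat m(x)-m(x)$ is a weighted $\tau$-quantile of numbers that lie within $O(\delta_n)$ of the errors $\varepsilon_i$. It therefore suffices to show, for a large constant $\vartheta$ and both signs, that

$$\pm\mathbb P_n\widehat wK_x\,r(\varepsilon\mp\vartheta\delta_n)>0\quad\text{for all }x\in S_{\mathcal F}. \tag{6.10}$$

We use a covering argument, as in [6]. Put $t_n=2(\log n)/n$, and choose a $t_n$-net $\{x_j\}\subset S_{\mathcal F}$ with at most $e^{\psi_n}$ points. By (A7), (6.3) and a union bound, the left side of (6.10) is $\gtrsim\phi\delta_n$ at every $x_j$.

If $d(x,x_j)\le t_n$, then

$$|K_x-K_{x_j}|\lesssim\frac{t_n}{h}I\{d(\chi,x_j)\le h+t_n\}+K(1)\,I\{|d(\chi,x_j)-h|\le t_n\}.$$

The right side is bounded, since $t_n/h\lesssim(\log n)/N\to0$. Its mean is $O(t_n)$, by $\phi(t)\lesssim t$ and (3.5). By Bernstein's inequality, its sample average is $\lesssim\psi_n/n=o(\phi\delta_n)$ for all $j$ simultaneously. Hence (6.10) extends from the net to all of $S_{\mathcal F}$. $\square$
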